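# On the Optimal Accuracy in Quadratic Programming with Approximate Constraints: the Role of the Modulus of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional $\|Au-f\|^2$ on a Hilbert space is minimized under the constraint $\|Bu\|_G\le1$, where $G$ is an arbitrary nonzero Banach space and $A,f,B$ are given with errors $\eta,\delta,\sigma$. On bounded classes of problems with a power source condition of order $p$, we prove that the least worst-case error over all methods has the exact order
$$\delta^{\frac p{p+1}}+(\eta+\sigma)^{\frac p{p+2}}+\rho_G(\sigma)^{\frac p{2p+2}},$$
where $\rho_G$ is the modulus of smoothness of $G$. Hence the exponent $p/(p+2)$, obtained by Jaćimović, Krnić and Obradović for one ellipsoid, persists for $G=L^q$ exactly when $(2p+2)/(p+2)\le q<\infty$. It falls to $p/(2p+2)$ for the intersection of two ellipsoids. For finitely many ellipsoids this loss concerns only uniform estimates. In $L^q$, every method suffers the corresponding loss on a single problem, up to a logarithm and along a sequence of error levels. We also find the exact orders for one and for several ellipsoids under a link condition between $A$ and $B$.

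MSC (2010) 49K40, 47A52, 65J20, 46B20

Key words: quadratic programming, ill-posed problems, regularization, lower bounds, modulus of smoothness

## 1 Introduction

Throughout, $H$ and $F$ are real separable infinite-dimensional Hilbert spaces and $G\ne\{0\}$ is a real Banach space. For $A\in\mathcal L(H,F)$, $B\in\mathcal L(H,G)$ and $f\in F$, the *problem* $(A,B,f)$ is
$$J(u)=\tfrac12\|Au-f\|^2\to\min,\qquad u\in U=\{u\in H:\|Bu\|\le1\}.\tag{1.1}$$
If $G$ is a Hilbert space, $U$ is an ellipsoid, possibly unbounded. If $G=G_m$, the product of $m$ copies of $H$ with the maximum norm, then $B=(B_1,\dots,B_m)$ and $U$ is an intersection of $m$ ellipsoids. The spaces $L^q=L^q(0,1)$ and $C[0,1]$ give integral and pointwise constraints.

The available data are $A_\eta,B_\sigma,f_\delta$, where
$$\|A-A_\eta\|\le\eta,\qquad\|B-B_\sigma\|\le\sigma,\qquad\|f-f_\delta\|\le\delta,\tag{1.2}$$
and the levels $\eta,\delta,\sigma\in[0,1]$ are known and not all zero. Since (1.1) is ill-posed, error estimates require a source condition. Fix $p>0$ and $R\ge4$, and put $|A|=(A^*A)^{1/2}$. Let $\mathcal K(G)$ be the class of problems with $\|A\|\le1$, $\|B\|\le R$, $\|f\|\le R$ that have a solution
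$$u_*=|A|^ph,\qquad\|h\|\le R.\tag{1.3}$$
Any two solutions differ by an element of $\ker A$, so $u_*$ is the normal (minimal norm) solution.

A *method* is any mapping that assigns an element of $H$ to the data and the levels. Its worst-case error is the supremum of its distance from $u_*$ over all problems in $\mathcal K(G)$ and all data satisfying (1.2). The infimum of this error over all methods is denoted by $E_G(\eta,\delta,\sigma)$.

The theory without constraints is presented in [4], [13]. Tikhonov's method on a convex set was analysed by Neubauer [10], who also treated finite-dimensional approximations of the set [9]. Jaćimović, Krnić and Obradović studied constrained versions of the regularizing families of [13] in [5], [6]. The closest work to ours is [5], where $G$ is a Hilbert space. It states the order $(\eta+\delta)^{p/(p+2)}$ for exact $B$, and bounds the additional error caused by $B_\sigma$ by $c_0\sigma/\alpha$, where $\alpha$ is the regularization parameter. For $\eta=\delta=\sigma=\Delta$ this gives the order $\Delta^{p/(p+2)}$.

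We determine how far this result can be improved and extended. The answer depends on $G$ only through its modulus of smoothness
$$\rho_G(t)=\sup\left\{\tfrac12(\|x+d\|+\|x-d\|)-1:\ \|x\|=1,\ \|d\|\le t\right\}\le t.$$
Theorems 1 and 2 show that, for small levels and with constants independent of $G$,
$$E_G(\eta,\delta,\sigma)\asymp\delta^{\frac p{p+1}}+(\eta+\sigma)^{\frac p{p+2}}+\rho_G(\sigma)^{\frac p{2p+2}}.\tag{1.4}$$
The main point is the last term and its sharpness in every Banach space, which to our knowledge are new. Section 4 examines whether this term is visible on a fixed problem. Section 5 shows how much is gained for ellipsoids when each $B_i$ is bounded below by a power of $|A|$.

Related effects are known for well-posed problems. A minimizer is in general only $\frac12$-Hölder continuous with respect to the admissible set [1]. For regular programs with finitely many constraints, Robinson [11] showed that a Lipschitz estimate holds at a fixed problem but may fail between nearby problems; see also [2]. Moduli of smoothness of the solution and data spaces are a familiar tool for upper estimates in Banach space regularization [12]. Here both of those spaces are Hilbert spaces. The reduction of lower bounds to pairs of indistinguishable problems is classical [4].

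Unless stated otherwise, the positive constants $c,C$, and the thresholds implied by "small", depend only on $p$, $R$, the family $g_\alpha$ of Section 2 and the operator $A_0$ of Section 3.

## 2 Regularization Method

For $0<\alpha\le1$, let $g_\alpha$ be Borel functions on $[0,4]$ such that, with some $\beta>0$,
$$1-tg_\alpha(t)\ge0,\qquad\frac1{t+\beta\alpha}\le g_\alpha(t)\le\frac1{\beta\alpha},\tag{2.1}$$
$$t^\nu(1-tg_\alpha(t))\le\gamma_\nu\alpha^\nu,\qquad0\le\nu\le p_0.\tag{2.2}$$
These are the conditions of [5], except that the lower bound for $g_\alpha$ is printed there with $1$ in place of $t$. The Tikhonov method iterated $n$ times satisfies them with $p_0=n$. The family $g_\alpha(t)=1/\max\{t,\alpha\}$ satisfies them with every $p_0$.

Put $X=A_\eta^*A_\eta$, $T=g_\alpha(X)^{-1}$ and $U_\sigma=\{u:\|B_\sigma u\|\le1\}$. Then $T\ge\beta\alpha I$ and $0\le T-X\le\beta\alpha I$. As in [5], the regularized solution is the unique $w_\alpha\in U_\sigma$ with
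$$\langle Tw_\alpha-A_\eta^*f_\delta,\,u-w_\alpha\rangle\ge0\qquad\text{for all }u\in U_\sigma.\tag{2.3}$$

We use two standard facts. First, $\|S_1^\nu-S_2^\nu\|\le C_\nu\|S_1-S_2\|^{\min\{1,\nu\}}$ for $\nu>0$ and self-adjoint $0\le S_1,S_2\le4I$ (see [13]). In particular,
$$\big\||A|^p-|A'|^p\big\|\le C\|A-A'\|^{\frac p{p+2}}\qquad\text{if }\|A\|,\|A'\|\le2.\tag{2.4}$$
Second, $u=0$ satisfies Slater's condition, so the Kuhn–Tucker theorem gives $\xi\in G^*$ with
$$B^*\xi=A^*(f-Au_*),\qquad\langle\xi,Bu_*\rangle=\|\xi\|.\tag{2.5}$$
Every such $\xi$ satisfies $\|\xi\|=\langle f-Au_*,Au_*\rangle\le R^2/4$. Conversely, an admissible point satisfying (2.5) is a solution.

The first lemma is a known property of $\rho_G$ (cf. [7, Section 1.e]).

**Lemma 2.1.** *If $K$ is a positive integer and $Kt\le1/2$, then $\rho_G(Kt)\le6K^2\rho_G(t)$.*

**Proof.** Let $\|x\|=1$, $\|d\|\le Kt$, $n=2K$ and $r_i=\|x+id/n\|$. For $|i|\le n$ we have $1/2\le r_i\le3/2$. Since $\|d/n\|\le t/2$,
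$$r_{i+1}+r_{i-1}-2r_i\le2r_i\rho_G(t)\le3\rho_G(t).$$
Summing over $|i|<n$ with weights $n-|i|$ gives $r_n+r_{-n}-2\le3n^2\rho_G(t)$. ∎

The next lemma compares $w_\alpha$ with a suitable admissible point, in the manner of Falk [3].

**Lemma 2.2.** *Let $(A,B,f)\in\mathcal K(G)$ and $p\le2p_0-1$, and let (1.2) hold. Suppose that $\xi$ satisfies (2.5), and that some $\bar u\in U_\sigma$ satisfies*
$$\|\bar u-u_*\|\le K\sigma,\qquad\|\xi\|-\langle\xi,B_\sigma\bar u\rangle\le\varepsilon.$$
*Then, with $C$ depending also on $K$,*
$$\|w_\alpha-u_*\|\le C\left(\alpha^{p/2}+\frac{\eta+\sigma}\alpha+\frac{\delta+\sqrt\varepsilon}{\sqrt\alpha}\right).$$

**Proof.** Put $d=w_\alpha-\bar u$. Since $\|B_\sigma w_\alpha\|\le1$, we have $\langle\xi,B_\sigma d\rangle\le\varepsilon$. Together with (2.3) for $u=\bar u$, this gives
$$\langle Td,d\rangle\le\varepsilon-\langle T\bar u-A_\eta^*f_\delta+B_\sigma^*\xi,\,d\rangle.$$
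By (2.5),
$$T\bar u-A_\eta^*f_\delta+B_\sigma^*\xi=(T-X)u_*+A_\eta^*(f-f_\delta)+z,$$
where
$$z=T(\bar u-u_*)+(X-A^*A)u_*+(A-A_\eta)^*f+(B_\sigma-B)^*\xi.$$
We have $\|z\|\le C(\eta+\sigma)$ and $\|A_\eta T^{-1/2}\|\le1$. Therefore
$$\sqrt{\beta\alpha}\,\|d\|\le\|T^{1/2}d\|\le\sqrt\varepsilon+\|T^{-1/2}(T-X)u_*\|+\delta+C\frac{\eta+\sigma}{\sqrt\alpha}.\tag{2.6}$$

Now $T^{-1/2}(T-X)=\chi(X)$, where $\chi(t)^2=(1-tg_\alpha(t))^2/g_\alpha(t)$. By (2.1), $\chi^2\le\beta\alpha$. By (2.2) with $\nu=(p+1)/2$ and $\nu=p/2$,
$$t^p\chi(t)^2\le t^p(t+\beta\alpha)(1-tg_\alpha(t))^2\le C\alpha^{p+1}.$$
Writing $u_*=|A_\eta|^ph+(|A|^p-|A_\eta|^p)h$ and using (2.4), we obtain
$$\|\chi(X)u_*\|\le C\sqrt\alpha\left(\alpha^{p/2}+\eta^{\frac p{p+2}}\right).$$
Since $\eta^{p/(p+2)}\le\alpha^{p/2}+\eta/\alpha$, the assertion follows from (2.6). ∎

**Theorem 1.** *Let $(A,B,f)\in\mathcal K(G)$, let (1.2), (2.1), (2.2) hold with $p\le2p_0-1$, and let the levels be small. Then*
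$$\|w_\alpha-u_*\|\le C\left(\alpha^{p/2}+\frac{\eta+\sigma}\alpha+\frac{\delta+\sqrt{\rho_G(\sigma)}}{\sqrt\alpha}\right).\tag{2.7}$$
*For $\alpha=(\eta+\sigma)^{2/(p+2)}+(\delta^2+\rho_G(\sigma))^{1/(p+1)}$, the error is at most a constant times the right-hand side of (1.4).*

**Proof.** Take $\xi$ from (2.5). If $\xi=0$, apply Lemma 2.2 with $\bar u=u_*/(1+R\sigma)$ and $\varepsilon=0$.

Otherwise put $j=\xi/\|\xi\|$, $x=Bu_*$ and $y=B_\sigma u_*=x+d$. Then $\|x\|=\langle j,x\rangle=1$ and $\|d\|\le R\sigma\le1/2$. The point $\bar u=u_*/\|y\|$ lies in $U_\sigma$, within $2R^2\sigma$ of $u_*$. Since $\|x-d\|\ge2-\langle j,y\rangle$,
$$\|y\|-\langle j,y\rangle\le\|x+d\|+\|x-d\|-2\le2\rho_G(R\sigma).$$
By Lemma 2.1,
$$\|\xi\|-\langle\xi,B_\sigma\bar u\rangle=\frac{\|\xi\|}{\|y\|}\big(\|y\|-\langle j,y\rangle\big)\le C\rho_G(\sigma),$$
and Lemma 2.2 yields (2.7). For the stated $\alpha$, each term in (2.7) is at most $C\alpha^{p/2}$. ∎

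## 3 Lower Estimate of the Accuracy

Let $A_0$ be any compact injective operator with a singular system
$$A_0e_i=\tau_i\psi_i,\qquad1=\tau_0\ge\tau_1\ge\dots,\qquad\inf_i\tau_{i+1}/\tau_i>0.$$
Write $u_i=\langle u,e_i\rangle$. For a large index $k$, to be chosen, put
$$\tau=\tau_k,\qquad a=\tau^p,\qquad u[t]=e_0+ta\,e_k=|A_0|^p(e_0+te_k).$$
The condition on the ratios allows us to choose $\tau$ below any small positive number and within a constant factor of it. Let $P$ be the orthogonal projector onto $\operatorname{span}\{e_0,e_k\}$.

**Lemma 3.1.** *Let $B,\tilde B\in\mathcal L(H,G)$ satisfy $\|BPu\|\le\|Bu\|$ and $\|\tilde BPu\|\le\|\tilde Bu\|$ for all $u$. Suppose that $N=\|\tilde Bu[1]\|>0$ and*
$$\|Bu[t]\|\ge\|Bu[0]\|=1\quad(t\in\mathbb R),\qquad\|\tilde Bu[2]\|\le(1-\tau^2a^2)N.\tag{3.1}$$
*Then there is $f$ with $\|f\|\le3$ such that $u[0]$ solves $(A_0,B,f)$ and $u[1]$ solves $(A_0,\tilde B/N,f)$.*

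**Proof.** We seek $f=\theta\psi_0$ with $\theta\ge1$. The projector $P$ preserves admissibility and does not increase $J$, so we may work in the plane with coordinates $(u_0,u_k)$. There $\|Bu\|\ge|u_0|$ by (3.1). Hence $u[0]$ solves the first problem for every $\theta\ge1$.

Let $l=(l_0,l_k)$ be a subgradient of the seminorm $\|\tilde B\,\cdot\|/N$ at $u[1]$. Then
$$l_0+al_k=1,\qquad l_0+2al_k\le1-\tau^2a^2,$$
so $l_k\le-\tau^2a$. Put $\lambda=-\tau^2a/l_k\in(0,1]$ and $\theta=1+\lambda+\tau^2a^2\le3$. The gradient of $J$ at $u[1]$ is $(1-\theta,\tau^2a)=-\lambda l$. This is the optimality condition for the second problem. ∎

**Lemma 3.2.** *Let $0<\varepsilon\le1/2$ and $\rho_G(\varepsilon)>0$. There are $x,v\in G$ such that*
$$\|x+tv\|\ge\|x\|=1\quad(t\in\mathbb R),\qquad\|v\|\le4\varepsilon,\qquad\|x+v\|\ge1+\rho_G(\varepsilon)/3.$$

**Proof.** Choose $x,d$ with $\|x\|=1$, $\|d\|\le\varepsilon$ and $\|x+d\|+\|x-d\|-2\ge\rho_G(\varepsilon)$. Choose $j\in G^*$ with $\|j\|=\langle j,x\rangle=1$. After changing the sign of $d$ if necessary,
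$$\|x+d\|\ge1+\gamma+\rho_G(\varepsilon)/2,\qquad\gamma=\langle j,d\rangle\in[-\tfrac12,\tfrac12].$$
Put $v=(d-\gamma x)/(1+\gamma)$. Then $\|v\|\le4\varepsilon$, $\langle j,v\rangle=0$ and $x+v=(x+d)/(1+\gamma)$, which gives the assertions. ∎

**Theorem 2.** *For every Banach space $G\ne\{0\}$, every $p>0$ and all small levels, relation (1.4) holds with constants independent of $G$. The lower estimate remains true if only data with $A_\eta=A_0$ are admitted.*

**Proof.** The upper estimate is Theorem 1 with $g_\alpha(t)=1/\max\{t,\alpha\}$.

If two problems of the class satisfy (1.2) with the same data, every method errs on one of them by at least half the distance between their normal solutions. For each term of (1.4) we construct such a pair, with solutions at distance at least $a/2$. The first three constructions are elementary and do not involve the geometry of $G$.

*The term in $\delta$.* Take any $B$ with $\|B\|\le1$. The problems $(A_0,B,0)$ and $(A_0,B,\tau a\psi_k)$ have the solutions $0$ and $ae_k$. Choosing $\tau^{p+1}\le\delta$ comparable to $\delta$, we obtain $E_G\ge c\delta^{p/(p+1)}$.

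*The term in $\eta$.* Keep this $B$ and take $n>k$ with $\tau_n\le\tau^{p+2}$. Put
$$f=\psi_n,\qquad Au=A_0u-\tau_nu_n\psi_n,\qquad A'u=Au+\tau^{p+2}u_k\psi_n.$$
Both operators have norm $1$ and lie within $2\tau^{p+2}$ of $A_0$. The operators $A^*A$ and $A'^*A'$ are diagonal. The normal solutions are $0$ and $ae_k/(1+\tau^{2p+2})$, and both satisfy (1.3). Hence $E_G\ge c\eta^{p/(p+2)}$.

*The term $\sigma^{p/(p+2)}$.* For a unit vector $x\in G$, put $Bu=u_0x$ and $\tilde Bu=(u_0-\tau^2au_k)x$. Then $N=1-\tau^2a^2$ and $\|\tilde Bu[2]\|=1-2\tau^2a^2\le N^2$, so Lemma 3.1 applies. Since $\|B-\tilde B/N\|\le C\tau^{p+2}$, we obtain $E_G\ge c\sigma^{p/(p+2)}$.

*The term in $\rho_G$.* If $\rho_G(\sigma)\le\sigma^2$, this term is dominated by the preceding one. Otherwise put $\varepsilon=\sigma/16$, so that $\rho_G(\varepsilon)\ge c\rho_G(\sigma)$ by Lemma 2.1. Let $k$ be the least index with $\tau^2a^2\le\rho_G(\varepsilon)/4$. Then
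$$a\ge c\rho_G(\sigma)^{\frac p{2p+2}}\ge c\sigma^{\frac p{p+1}}.\tag{3.2}$$
With $x,v$ from Lemma 3.2, define
$$Bu=u_0x-\frac{u_k}a\,v,\qquad\tilde Bu=Bu+2u_0v.$$
By (3.2), $\|v\|/a\le C\sigma^{1/(p+1)}$, so both operators have norm at most $2$ for small $\sigma$. Moreover,
$$Bu[t]=x-tv,\qquad\tilde Bu[1]=x+v,\qquad\tilde Bu[2]=x.$$
Thus $1-1/N\ge\rho_G(\varepsilon)/(3+\rho_G(\varepsilon))\ge\tau^2a^2$, and (3.1) holds. Since $1\le N\le1+\|v\|$,
$$\|B-\tilde B/N\|\le2\|v\|+2(1-1/N)\le4\|v\|\le\sigma.$$
Lemma 3.1 gives $E_G\ge a/2$, and (3.2) completes the proof. ∎

For $1<q<\infty$ one has $\rho_{L^q}(t)\asymp t^{\min\{q,2\}}$ as $t\to0$, with constants depending on $q$ [7, Section 1.e]. If $G$ contains an isometric copy of the plane with the maximum norm, then $\rho_G(t)=t$: take $x=(1,1)$ and $d=(t,-t)$. This applies to $L^1$, $L^\infty$, $C[0,1]$, and to $G_m$ for $m\ge2$.

**Corollary 3.3.** *Let $\eta=\delta=\sigma=\Delta\to0$.*

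*(a) For no $G$ is $E_G=o(\Delta^{p/(p+2)})$. The estimate $E_G=O(\Delta^{p/(p+2)})$ holds if and only if $\rho_G(t)=O(t^{(2p+2)/(p+2)})$.*

*(b) For $G=L^q$ that estimate holds if and only if $(2p+2)/(p+2)\le q<\infty$. For smaller $q\ge1$ the exact order is $\Delta^{qp/(2p+2)}$.*

*(c) For two or more ellipsoids, and for $G=C[0,1]$ or $L^\infty$, the exact order is $\Delta^{p/(2p+2)}$.*

For example, when $p=1$ the exponent $1/3$ persists in $L^q$ down to $q=4/3$, while for two ellipsoids it becomes $1/4$. In case (c), no value of $p$ gives the exponent $1/2$.

**Example 3.4.** The loss in (c) already occurs for two ellipsoids of fixed shape when only one radius is uncertain. Let $A=A_0$ and $f=2\psi_0+2\tau a\psi_k$, and impose
$$|u_0|\le1,\qquad\|A_0u\|^2\le1+t^2\tau^2a^2,\qquad t\in\{1,2\}.$$
Both constraints are active at $u[t]$. The vector $A_0^*(f-A_0u[t])$ equals $A_0^*A_0u[1]$ for $t=1$ and $e_0$ for $t=2$. In each case it is an outer normal of one of the constraints, so $u[t]$ is the solution. A change of radius of order $\tau^{2p+2}$ therefore moves the solution by $\tau^p$.

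## 4 Rate of Convergence for a Fixed Problem

The pairs in Section 3 change with the error level. For a fixed problem, finitely many ellipsoids behave differently from $L^1$ or $C[0,1]$, although the moduli of smoothness coincide.

**Theorem 3.** *(a) Let $(A,B,f)\in\mathcal K(G_m)$, let (1.2), (2.1), (2.2) hold with $p\le2p_0-1$, and let $\alpha=(\eta+\sigma)^{2/(p+2)}+\delta^{2/(p+1)}$. Then, as the levels tend to zero,*
$$\|w_\alpha-u_*\|=O\left(\delta^{\frac p{p+1}}+(\eta+\sigma)^{\frac p{p+2}}\right),$$
*with a constant that depends on the problem.*

*(b) Let $G$ contain an isometric copy of $\ell^q$, where $1\le q<2$. For every method there are a problem in $\mathcal K(G)$, a sequence $\sigma_n\to0$, and data satisfying (1.2) with $\eta=\delta=0$, $\sigma=\sigma_n$, on which the error for large $n$ is at least*
$$c\,\sigma_n^{\frac{qp}{2p+2}}\big/\ln(1/\sigma_n).$$

Part (b) applies to $L^q$ and, with $q=1$, to $C[0,1]$ and $L^\infty$ by the Banach–Mazur theorem.

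**Proof.** (a) We use a linearized program, as is usual in sensitivity analysis [2]. Let $\mathcal I=\{i:\|B_iu_*\|=1\}$. If $\mathcal I$ is empty, then $\xi=0$, and the first case in the proof of Theorem 1 applies.

Otherwise, for $i\in\mathcal I$ put
$$x_i=B_iu_*,\qquad l_i=B_i^*x_i,\qquad b_i=1-\langle x_i,B_{\sigma,i}u_*\rangle=O(\sigma).$$
By (2.5), $l=A^*(f-Au_*)$ is a nonnegative combination of the $l_i$. On $L=\operatorname{span}\{l_i\}$ consider the linear program
$$\langle l,d\rangle\to\max,\qquad\langle l_i,d\rangle\le b_i\quad(i\in\mathcal I).$$
Since $\langle l_i,u_*\rangle=1$, a negative multiple of the projection of $u_*$ onto $L$ is feasible. The objective is bounded above, and the feasible set contains no line. Hence there is an optimal vertex $d$. It solves one of finitely many nonsingular systems whose matrices depend only on the exact problem, so $\|d\|=O(\sigma)$.

By duality there are $\mu_i\ge0$ with
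$$\sum_{i\in\mathcal I}\mu_il_i=l,\qquad\mu_i(b_i-\langle l_i,d\rangle)=0.$$
The functional $\xi$ with components $\mu_ix_i$ for $i\in\mathcal I$, and zero otherwise, satisfies (2.5). In particular, $\|\xi\|=\sum\mu_i\le R^2/4$.

For $i\in\mathcal I$, the vectors $y_i=B_{\sigma,i}(u_*+d)$ satisfy
$$\langle x_i,y_i\rangle=1-b_i+\langle l_i,d\rangle+O(\sigma^2),$$
$$\|y_i\|^2=2\langle x_i,y_i\rangle-1+\|y_i-x_i\|^2\le1+O(\sigma^2).$$
The other constraints stay inactive for small $\sigma$. Thus $\bar u=(u_*+d)/(1+K\sigma^2)$ belongs to $U_\sigma$ for a suitable $K$. By complementarity, $\|\xi\|-\langle\xi,B_\sigma\bar u\rangle=O(\sigma^2)$. Lemma 2.2 with $\varepsilon=O(\sigma^2)$ proves (a).

(b) We construct a family of problems indexed by the sets $\omega\subseteq\{1,2,\dots\}$, and then select $\omega$ against the given method.

Let $z_0,z_1,\dots$ be the unit vectors of $\ell^q\subseteq G$. Choose indices $k_n$ such that $\vartheta_n=\tau_{k_n}$ satisfy $\vartheta_1\le1/10$ and $\vartheta_{n+1}\le\vartheta_n/2$. Put
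$$\phi_n=e_{k_n},\qquad a_n=\vartheta_n^p/n,\qquad t_n=(\vartheta_na_n)^{2/q},\qquad S_\omega=\sum_{n\in\omega}t_n^q.$$
Then $t_n\le\vartheta_na_n$, $t_{n+1}\le t_n/2$ and $S_\omega\le1/5$. Define $f=2\psi_0$ and
$$\tilde B_\omega u=u_0\Big(z_0-2\sum_{n\in\omega}t_nz_n\Big)+\sum_{n\ge1}\frac{t_n}{a_n}\langle u,\phi_n\rangle z_n,$$
$$B_\omega=(1+S_\omega)^{1-1/q}\tilde B_\omega,\qquad u^\omega=\frac1{1+S_\omega}\Big(e_0+\sum_{n\in\omega}a_n\phi_n\Big).$$
We have $\|\tilde B_\omega\|\le2$ and $\|B_\omega\|\le3$. The element $u^\omega$ has the form (1.3) with $\|h\|^2\le1+\pi^2/6$.

The vector $B_\omega u^\omega$ is the unit vector in the direction of $z_0-\sum_{n\in\omega}t_nz_n$. Let $\xi\in(\ell^q)^*$ have the coordinates $\xi_0=1$, $\xi_n=-t_n^{q-1}$ for $n\in\omega$, and zero otherwise. It attains its norm at $B_\omega u^\omega$. Since $t_n^q=\vartheta_n^2a_n^2$,
$$\tilde B_\omega^*\xi=(1+2S_\omega)e_0-\sum_{n\in\omega}\vartheta_n^2a_n\phi_n=(1+S_\omega)A_0^*(f-A_0u^\omega).$$
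A positive multiple of $\xi$ therefore satisfies (2.5). Hence $(A_0,B_\omega,f)$ belongs to $\mathcal K(G)$ and has the solution $u^\omega$.

If $\omega$ and $\omega'$ have the same elements below $n$, then $\|\tilde B_\omega-\tilde B_{\omega'}\|\le4t_n$ and $|S_\omega-S_{\omega'}|\le2t_n$. Consequently,
$$\|B_\omega-B_{\omega'}\|\le\sigma_n:=10t_n.\tag{4.1}$$

Define $\omega$ inductively. Given $\omega'=\omega\cap\{1,\dots,n-1\}$, apply the method to the data $(A_0,B_{\omega'},f)$ with $\eta=\delta=0$ and $\sigma=\sigma_n$. Include $n$ in $\omega$ if and only if the $\phi_n$-coordinate of the output is less than $a_n/4$.

By (4.1), these data satisfy (1.2) for the final problem $(A_0,B_\omega,f)$. The coordinate $\langle u^\omega,\phi_n\rangle$ is at least $a_n/2$ if $n\in\omega$, and is zero otherwise. So the error is at least $a_n/4$ for every $n$. It remains to note that $\sigma_n^{qp/(2p+2)}\le C\vartheta_n^p=Cna_n$, and that $n\le C\ln(1/\sigma_n)$ for large $n$. ∎

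## 5 Ellipsoids with a Link Condition

The class $\mathcal K(G_m)$ contains arbitrarily flat ellipsoids. We now exclude them by a link condition of the kind used in Hilbert scales [8]:
$$\|B_iu\|\ge R^{-1}\big\||A|^su\big\|\qquad(u\in H,\ i=1,\dots,m),\tag{5.1}$$
where $0\le s\le1$ and $|A|^0=I$. The case $s=0$ describes bounded ellipsoids. Let $E_{m,s}$ be defined like $E_{G_m}$, but over the problems that also satisfy (5.1). Constants may now depend on $s$.

**Theorem 4.** *For $p>0$, $0\le s\le1$ and small levels,*
$$E_{m,s}(\eta,\delta,\sigma)\asymp\delta^{\frac p{p+1}}+\eta^{\frac p{p+2}}+\sigma^{p/\kappa}.$$
*Here $\kappa=2p+2s$ if $m\ge2$, while for $m=1$*
$$\kappa=\begin{cases}2p+2s,&2s\le1-p,\\ p+1,&1-p\le2s\le1,\\ p+2s,&2s\ge1.\end{cases}$$

**Proof.** *Upper estimate.* Let the method return the normal solution of any problem of the class that is compatible with the data. It suffices to compare two problems $(A,B,f)$ and $(A',B',f')$ of the class whose entries differ by at most $2\eta$, $2\sigma$, $2\delta$. Let $u,u'$ be their normal solutions and put $d=u'-u$. We may assume that $d\ne0$ and that
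$$\|d\|\ge K\left(\delta^{\frac p{p+1}}+\eta^{\frac p{p+2}}\right)\tag{5.2}$$
with a large constant $K$.

Let $Q$ be the spectral projector of $|A|$ for $[0,r]$, where $r^p=\|d\|/(8R)$. By (1.3), (2.4) and (5.2),
$$\|Qd\|\le2Rr^p+C\eta^{\frac p{p+2}}\le\|d\|/2.$$
Hence
$$\big\||A|^td\big\|\ge r^t\|d\|/2\ge c\|d\|^{1+t/p},\qquad0\le t\le1.\tag{5.3}$$
The gradients $\zeta=A^*(Au-f)$ and $\zeta'=A'^*(A'u'-f')$ satisfy
$$\langle\zeta'-\zeta,d\rangle\ge\|Ad\|^2-2\delta\|Ad\|-C\eta\|d\|.$$
For large $K$, it follows from (5.2), (5.3) and $\|d\|\le2R$ that
$$\langle\zeta'-\zeta,d\rangle\ge\tfrac12\|Ad\|^2>0,\qquad\delta+\eta\le\|Ad\|.\tag{5.4}$$

The midpoint $z=(u+u')/2$ cannot be admissible for both problems. Otherwise optimality would give $\langle\zeta,d\rangle\ge0\ge\langle\zeta',d\rangle$, contrary to (5.4). So $\|B_iz\|\ge1-C\sigma$ for some $i$. Since $\|B_iu\|,\|B_iu'\|\le1+C\sigma$, the parallelogram law gives $\|B_id\|^2\le C\sigma$. By (5.1) and (5.3),
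$$\|d\|\le C\sigma^{\frac p{2p+2s}}.\tag{5.5}$$
This holds for every $m$.

Now let $m=1$. Then $\zeta=-\lambda B^*Bu$, where $\lambda=\langle f-Au,Au\rangle\ge0$ and $\lambda\|Bu\|^2=\lambda$. The same relations hold with primes. By (5.4), $|\lambda-\lambda'|\le C\|Ad\|$. Expanding squares gives
$$2\langle\zeta'-\zeta,d\rangle+\lambda\|Bd\|^2+\lambda'\|B'd\|^2=\lambda'(\|B'u\|^2-1)+\lambda(\|Bu'\|^2-1).$$
With $S=B'^*B'-B^*B$, the right-hand side is at most $\lambda'\langle Su,u\rangle-\lambda\langle Su',u'\rangle$. As $\|S\|\le C\sigma$, we obtain
$$\|Ad\|^2+\lambda\|Bd\|^2\le C\sigma\|Ad\|+C\lambda\sigma\|d\|.$$
Thus either $\|Ad\|\le C\sigma$ or $\|Bd\|^2\le C\sigma\|d\|$. By (5.1) and (5.3),
$$\|d\|\le C\max\left\{\sigma^{\frac p{p+1}},\sigma^{\frac p{p+2s}}\right\}.$$
Together with (5.5), this proves the upper estimate.

*Lower estimate.* The pairs for $\delta$ and $\eta$ in Theorem 2 remain available with $B_i=I$. For $\sigma$ we use the notation of Section 3, and put $b=\tau^sa$ and
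$$D_\varepsilon u=|A_0|^su+\varepsilon u_ke_0.$$
We have $\|D_\varepsilon Pu\|\le\|D_\varepsilon u\|$. If $|\varepsilon|\le\tau^s/2$ and $1/2\le\theta\le2$, then $\theta D_\varepsilon$ has norm at most $3$ and satisfies (5.1). For small $\tau$, all operators and components below are of this form.

(i) Let $m=1$ and $2s\le1$. Put $u'=(1+\tau a)e_0+ae_k$ and $f=A_0u'$. Since
$$A_0^*(f-A_0e_0)=\tau a\,D_\tau^*D_\tau e_0,\qquad\|D_\tau e_0\|=1,$$
the point $e_0$ solves $(A_0,D_\tau,f)$. The point $u'$ has zero residual and solves $(A_0,D_\tau/N,f)$, where
$$N^2=\|D_\tau u'\|^2=(1+2\tau a)^2+b^2.$$
The two constraint operators differ by at most $C(\tau^{p+1}+\tau^{2p+2s})\le C\tau^\kappa$.

(ii) Let $m=1$ and $2s\ge1$. Put $\varepsilon=4b^2/a=4\tau^{p+2s}$, $B=D_0$ and $\tilde B=D_{-\varepsilon}$. Then $\|Bu[t]\|^2=1+t^2b^2$, and for $t=1,2$
$$\|D_{-\varepsilon}u[t]\|^2=1+(t^2-8t)b^2+O(b^4).\tag{5.6}$$
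Hence
$$\frac{\|\tilde Bu[2]\|}{\|\tilde Bu[1]\|}=1-\tfrac52b^2+O(b^4)\le1-\tau^2a^2.$$
This computation is valid for all $s\in[0,1]$. Lemma 3.1 applies, and $\|B-\tilde B/N\|\le C(\varepsilon+b^2)\le C\tau^\kappa$.

(iii) Let $m\ge2$. With the same $\varepsilon$, put
$$B=(D_0,D_{-\varepsilon},\dots,D_{-\varepsilon}),\qquad\tilde B=\big((1-9b^2)D_0,D_{-\varepsilon},\dots,D_{-\varepsilon}\big).$$
For $t=1,2$, the first component of $\tilde Bu[t]$ has squared norm $1+(t^2-18)b^2+O(b^4)$, which is smaller than (5.6). So (3.1) holds as in (ii). This time only the radii differ between the two problems of Lemma 3.1, and $\|B-\tilde B/N\|\le Cb^2=C\tau^\kappa$.

In each case the solutions are at distance at least $\tau^p$. Choosing $k$ so that $C\tau^\kappa$ is at most $\sigma$ and comparable to it, we obtain $E_{m,s}\ge c\sigma^{p/\kappa}$. ∎

In particular, for one bounded ellipsoid the exact exponent of $\sigma$ is $\max\{1/2,\,p/(p+1)\}$, which exceeds $p/(p+2)$. For two bounded ellipsoids it is $1/2$ for every $p$. The upper estimate in Theorem 4 uses an abstract selection method, and we do not claim that (2.3) attains it.

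## References

[1] H. Attouch and R. J.-B. Wets, *Quantitative stability of variational systems II. A framework for nonlinear conditioning*, SIAM J. Optim. **3** (1993), 359–381.

[2] J. F. Bonnans and A. Shapiro, "Perturbation Analysis of Optimization Problems", Springer, New York, 2000.

[3] R. S. Falk, *Error estimates for the approximation of a class of variational inequalities*, Math. Comp. **28** (1974), 963–971.

[4] V. K. Ivanov, V. V. Vasin and V. P. Tanana, "Theory of Linear Ill-Posed Problems and its Applications", VSP, Utrecht, 2002.

[5] M. Jaćimović, I. Krnić and O. Obradović, *On regularization of one quadratic programming problem with approximate initial data*, Montenegrin Academy of Sciences and Arts, Glasnik of the Section of Natural Sciences **20** (2014).

[6] M. Jaćimović, I. Krnić and O. Obradović, *On the convergence of a class of the regularization methods for ill-posed quadratic minimization problems with constraint*, Publ. Inst. Math. (Beograd) (N.S.) **97(111)** (2015), 89–102.

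[7] J. Lindenstrauss and L. Tzafriri, "Classical Banach Spaces II", Springer, Berlin, 1979.

[8] F. Natterer, *Error bounds for Tikhonov regularization in Hilbert scales*, Applicable Anal. **18** (1984), 29–37.

[9] A. Neubauer, *Finite-dimensional approximation of constrained Tikhonov-regularized solutions of ill-posed linear operator equations*, Math. Comp. **48** (1987), 565–583.

[10] A. Neubauer, *Tikhonov-regularization of ill-posed linear operator equations on closed convex sets*, J. Approx. Theory **53** (1988), 304–320.

[11] S. M. Robinson, *Generalized equations and their solutions, Part II: Applications to nonlinear programming*, Math. Programming Stud. **19** (1982), 200–221.

[12] T. Schuster, B. Kaltenbacher, B. Hofmann and K. S. Kazimierski, "Regularization Methods in Banach Spaces", de Gruyter, Berlin, 2012.

[13] G. M. Vainikko and A. Yu. Veretennikov, "Iterative Procedures in Ill-Posed Problems" (in Russian), Nauka, Moscow, 1986.
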